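# How Much Fuel for Punctuality: The Energy Cost of Fixing the Arrival Time under Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prompted by the question of how much fuel a vehicle spends on keeping to a timetable, this paper compares two worst-case control energies for steering a controllable linear time-invariant system with $n$ states to the origin. In both, the input is unconstrained, and the disturbance is bounded in amplitude and known to the controller in advance. For the *scheduled* energy, the final time is chosen before the disturbance is revealed. For the *flexible* energy, it is chosen afterwards. Without a deadline, we prove that the scheduled energy is at most $Cn$ times the flexible energy, where $C$ is a large absolute constant. The bound holds for every nonzero initial condition and needs no stability assumption. It also holds under a deadline, provided the schedule may use a deadline five times as long, and in that case we give a second bound that is free of $n$. A bank of damped oscillators shows that linear growth in $n$ is unavoidable, even with a single input.

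## I. Introduction

Vehicles often commit to an arrival time long before the conditions of the trip are known. The fuel they carry must then cover a disturbance that does its greatest harm at exactly that time. A vehicle that picks its arrival time after seeing the forecast can wait for a better moment. The difference between these two fuel requirements is the cost of punctuality.

Padmanabhan *et al.* [1] introduced the *disturbed energy*, the worst-case minimum energy needed to bring a linear time-invariant (LTI) system to the origin at a given final time. Later work treats actuator malfunctions [2] and, in discrete time, temporal logic tasks [3]. In [3], the energy to reach a polytope by a deadline is evaluated by minimizing over fixed arrival times. By contrast, the reach time in the quantitative resilience of Bouvier and Ornik [4] depends on the adversarial input, as it does in Kelendzheridze's pursuit problem [5]. The distinction between reaching a target *at* a time and *by* a time is classical in differential games [6], and the second problem can be converted into the first by enlarging the control set [7], [8]. To our knowledge, the energies that the two problems require in the same system have not been compared. The closest quantitative result is due to Boyd and Doyle [9]: the peak gain of a stable discrete-time system of order $n$ is at most $2n+1$ times its RMS gain. In terms of energy, this is a factor of order $n^2$ between a peak and a time average. A flexible vehicle pays a *minimum* over time, which may lie far below the average.

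In this paper, we determine the order of the worst-case cost of punctuality in the model of [1]. Let $E(x_0,w,t_f)$ be the least energy that brings $x_0\neq0$ to the origin at time $t_f$ under a known, amplitude-bounded disturbance $w$. For every controllable system with $n$ states, we show that
$$
\inf_{t_f>0}\,\sup_{w}E(x_0,w,t_f)\;\le\;Cn\,\sup_{w}\,\inf_{t_f>0}E(x_0,w,t_f),
$$
with $C=4\cdot10^8$. We also show that $Cn$ cannot be replaced by anything smaller than $\frac45\lfloor n/2\rfloor$. The difficulty is that the left side uses a different disturbance for each final time, whereas the right side needs one disturbance that is costly at all final times. We construct such a disturbance by chaining short bursts.

Section II fixes notation and defines the two energies. Section III constructs the disturbance and derives the estimates that hold when the construction fails. Section IV turns these estimates into bounds on the cost of punctuality. Section V gives the example that matches the growth in $n$.

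## II. Preliminaries

### A. Notation and Facts

We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the usual vector norms and their induced matrix norms, and $\|\cdot\|_F$ for the Frobenius norm. The function $\operatorname{sign}$ acts on each component, and $\mathbf 1\{\cdot\}$ is an indicator. For a controllable pair $(A,B)$ and $t>0$, let
$$
W_t:=\int_0^te^{As}BB^\top e^{A^\top s}\,\mathrm ds\succ0,\qquad |x|_t:=\sqrt{x^\top W_t^{-1}x}.
$$
The norm $|x|_t$ is nonincreasing in $t$, and its dual norm is $\|W_t^{1/2}\cdot\|_2$. Since $\dot W_t=AW_t+W_tA^\top+BB^\top$, differentiating $|e^{A\tau}x|_{S+\tau}^2$ in $\tau$ gives, for $S,t>0$,
$$
|x|_S^2=|e^{At}x|_{S+t}^2+\int_0^t\big\|B^\top W_{S+\tau}^{-1}e^{A\tau}x\big\|_2^2\,\mathrm d\tau. \tag{1}
$$

### B. Problem Formulation

Following [1], we study the system
$$
\dot x(t)=Ax(t)+Bu(t)+w(t),\qquad x(0)=x_0\neq0, \tag{2}
$$
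with $x(t)\in\mathbb R^n$, $(A,B)$ controllable and $u$ square integrable. The disturbance belongs to the set $\mathcal W$ of measurable functions on $[0,\infty)$ with $\|w(t)\|_\infty\le\overline w$, where $\overline w>0$.

Let $x_w$ be the solution of (2) with $u\equiv0$. By [1, Lemma 2], the least value of $\int_0^{t_f}\|u\|_2^2\,\mathrm dt$ that achieves $x(t_f)=0$ is
$$
E(x_0,w,t_f)=|x_w(t_f)|_{t_f}^2. \tag{3}
$$
The nominal and disturbed energies of [1] are $E_N^*(x_0,t_f)=E(x_0,0,t_f)$ and $E_D^*(x_0,t_f)=\sup_{w\in\mathcal W}E(x_0,w,t_f)$. The nominal energy equals $x_0^\top\big(\int_0^{t_f}e^{-As}BB^\top e^{-A^\top s}\mathrm ds\big)^{-1}x_0$. It is therefore nonincreasing in $t_f$ and tends to infinity as $t_f\to0$.

We now let the final time vary, subject to a deadline $T\in(0,\infty]$. The final time itself is always finite.

**Definition 1 (Scheduled Energy).** The *scheduled energy* is the worst-case energy when the final time is selected before the disturbance:
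$$
E_S^*(x_0,T):=\inf_{0<t_f\le T}\ \sup_{w\in\mathcal W}E(x_0,w,t_f)=\inf_{0<t_f\le T}E_D^*(x_0,t_f).
$$

**Definition 2 (Flexible Energy).** The *flexible energy* is the worst-case energy when the final time may depend on the disturbance:
$$
E_F^*(x_0,T):=\sup_{w\in\mathcal W}\ \inf_{0<t_f\le T}E(x_0,w,t_f).
$$

Clearly $E_F^*(x_0,T)\le E_S^*(x_0,T)$. The control knows the entire disturbance in both definitions, so any gap is caused only by the commitment to $t_f$. Standard minimax theorems do not apply, since (3) is convex in $w$ and may oscillate in $t_f$.

## III. Scheduled and Flexible Energies

In this section, we show that a small flexible energy limits what the disturbance can achieve at one suitably chosen final time. We work with dual variables. A *costate* is a solution on $\mathbb R$ of $\dot p=-A^\top p$, and a *reversed costate* is a solution of $\dot y=A^\top y$. Translating time preserves each family, and reflecting time exchanges them. For a member $y$ of either family, let
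$$
N_y[a,b]:=\Big(\int_a^b\|B^\top y(s)\|_2^2\,\mathrm ds\Big)^{1/2},\qquad \mu_y[a,b]:=\overline w\int_a^b\|y(s)\|_1\,\mathrm ds.
$$
By controllability, $N_y[a,b]>0$ whenever $y\neq0$ and $a<b$.

For a costate $p$, define
$$
\ell_p(w,s):=p(s)^\top x_w(s)=p(0)^\top x_0+\int_0^sp(r)^\top w(r)\,\mathrm dr. \tag{4}
$$
Since $N_p[0,s]=\|W_s^{1/2}p(s)\|_2$, duality gives
$$
|x_w(s)|_s=\max\{\ell_p(w,s):N_p[0,s]\le1\}. \tag{5}
$$
Thus one costate with $N_p[0,t]\le1$ bounds the energy from below at every final time $s\le t$. Equations (4) and (5) also give
$$
\sqrt{E_D^*(x_0,t)}\le\sqrt{E_N^*(x_0,t)}+\max\{\mu_p[0,t]:N_p[0,t]\le1\}. \tag{6}
$$

To *split* a signal $v\in\mathcal W$ *along* a costate $p$ is to form
$$
v^+:=v\,\mathbf 1\{p^\top v\ge0\},\qquad v^-:=-v\,\mathbf 1\{p^\top v<0\}.
$$
Both signals lie in $\mathcal W$, and
$$
v^+-v^-=v,\qquad p^\top v^\pm\ge0. \tag{7}
$$
The disturbance therefore has two options whose difference is any prescribed signal in $\mathcal W$, and neither option decreases $\ell_p$.

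Fix a level $\eta>0$ and a margin $\varepsilon\in(0,1/3]$, and set
$$
\delta:=\frac{2\eta}{\varepsilon},\qquad\gamma:=\frac{1-\varepsilon}{1-2\varepsilon}>1.
$$

**Definition 3 (Defensible Time).** A disturbance $w$ *blocks* an interval if $|x_w(s)|_s\ge\eta$ throughout that interval. A time $t>0$ is *defensible* if, for every $v\in\mathcal W$ vanishing outside $[t/2,t]$, there are $w^+,w^-\in\mathcal W$ that both block $(0,t]$ and satisfy $w^+-w^-=\varepsilon v$ almost everywhere on $[0,t]$.

The freedom to prescribe $v$ lets the disturbance prepare for later final times while it blocks the present ones.

**Lemma 1 (Blocking).** *A time $t$ is defensible if*

*(a) $E_N^*(x_0,t)\ge\eta^2$.*

*If every time in $(0,t/2]$ is defensible, then $t$ is also defensible in each of the following cases:*

*(b) There are $a\in(0,t/4]$ and a costate $p$ with $N_p[0,t]\le1$ and $\mu_p[a,2a]\ge\delta$.*

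*(c) There are $a\in(0,t/4]$, $b\in[t,2t]$ and a reversed costate $y$ with $N_y[0,3t]\le1$ and $\mu_y[2a,b]\ge\delta+\gamma\mu_y[3a,b]$.*

*Proof.* Let $v\in\mathcal W$ vanish outside $[t/2,t]$.

*Case (a).* By (5), some costate has $N_p[0,t]\le1$ and $p(0)^\top x_0\ge\eta$. Split $v$ along $p$ and take $w^\pm=\varepsilon v^\pm$. By (4), (5) and (7), both disturbances block $(0,t]$.

The other two cases use the following observation.

> $(*)$ If $t'$ is defensible and a costate satisfies $\mu_p[t'/2,t']\ge\delta$, then some $w\in\mathcal W$ blocks $(0,t']$ and has $|\ell_p(w,t')|\ge\eta$.

To see this, apply Definition 3 to the signal equal to $\overline w\operatorname{sign}(p)$ on $[t'/2,t']$. The two resulting values of $\ell_p(\cdot,t')$ differ by at least $\varepsilon\delta=2\eta$, so one of them has modulus at least $\eta$.

*Case (b).* Apply $(*)$ with $t'=2a\le t/2$, and replace $p$ by $-p$ if necessary so that $\ell_p(w,2a)\ge\eta$. Split $v$ along $p$. Take $w^\pm=w$ before time $2a$ and $w^\pm=\varepsilon v^\pm$ afterwards. Then $\ell_p(w^\pm,s)\ge\eta$ on $[2a,t]$, so both disturbances block $(0,t]$.

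*Case (c).* Put $\beta=\mu_y[2a,3a]$ and $P=\mu_y[2a,b]$. The hypothesis reads $P\ge\delta+\gamma(P-\beta)$, which implies
$$
\beta\ge\delta,\qquad(1-\varepsilon)\beta-\varepsilon P\ge(1-2\varepsilon)\delta\ge2\eta. \tag{8}
$$
Define times $t_j=t/2+ja$ and costates $p_j(s)=y(t_j+2a-s)$. Whenever $t_j<t$, we have $N_{p_j}[0,t_{j+1}]=N_y[a,t_j+2a]\le1$.

We construct $w^\pm$ one interval at a time. At each $t_j<t$, we require that both disturbances block $(0,t_j]$, that they differ by $\varepsilon v$ up to that time, and that
$$
\sigma_j\,\ell_{p_j}(w^+,t_j)\ge\eta,\qquad\sigma_j\,\ell_{p_j}(w^-,t_j)\ge\eta \tag{9}
$$
for a common sign $\sigma_j\in\{-1,1\}$. Since $\mu_{p_0}[t/4,t/2]\ge\beta\ge\delta$, observation $(*)$ with $t'=t/2$ provides this for $j=0$, with $w^+=w^-$.

Suppose the requirements hold at $t_j<t$. Let $g=\overline w\operatorname{sign}(p_{j+1})$, and split both $g$ and $v$ along $\sigma_jp_j$. On $[t_j,t_{j+1}]$, set
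$$
w^\pm=(1-\varepsilon)f+\varepsilon v^\pm,
$$
where the same $f\in\{g^+,g^-\}$ is used in both disturbances. These values are admissible by convexity, and they differ by $\varepsilon v$. For either choice of $f$, (7) shows that $\sigma_j\ell_{p_j}(w^\pm,\cdot)$ is nondecreasing on this interval. Hence both disturbances block $(0,t_{j+1}]$. If $t_{j+1}\ge t$, the construction is complete.

Otherwise, we choose $f$ to obtain (9) at $t_{j+1}$. Consider the two numbers $\ell_{p_{j+1}}(w^\pm,t_{j+1})$. Changing $f$ from $g^-$ to $g^+$ increases their mean by
$$
(1-\varepsilon)\int_{t_j}^{t_{j+1}}p_{j+1}^\top g\,\mathrm ds=(1-\varepsilon)\beta.
$$
For one of the two choices, the mean therefore has modulus at least $(1-\varepsilon)\beta/2$. The distance between the two numbers is
$$
\varepsilon\,\Big|\int_{t/2}^{t_{j+1}}p_{j+1}^\top v\,\mathrm ds\Big|\le\varepsilon\,\mu_y[2a,2a+t/2]\le\varepsilon P,
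$$
because $2a+t/2\le t\le b$. By (8), both numbers have the sign of their mean and modulus at least $\eta$. This is (9) at $t_{j+1}$, and finitely many steps reach $t$. ∎

If the flexible energy is below $\eta^2$, all three constructions must fail at some time. The next lemma records the consequences.

**Lemma 2 (Critical Time).** *Suppose $E_F^*(x_0,T)<\eta^2$. There is a finite $t\in(0,T]$ with $E_N^*(x_0,t)<\eta^2$ such that every costate and every reversed costate $y$ satisfies*
$$
\mu_y[2a,b]\le\delta N_y[0,3t]+\gamma\mu_y[3a,b]\qquad(0<a\le t/4,\ \ t\le b\le2t), \tag{10}
$$
$$
\mu_y[t/2,2t]\le6\delta N_y[0,3t],\qquad\mu_y[t,4t]\le12\delta N_y[0,5t]. \tag{11}
$$

*Proof.* Suppose first that every finite time in $(0,T]$ is defensible. If $T<\infty$, some disturbance then blocks $(0,T]$. If $T=\infty$, take $w_k$ blocking $(0,k]$ and pass to a subsequence converging weak-$*$ in $\mathcal L_\infty$ to some $w\in\mathcal W$. Since $x_{w_k}(s)\to x_w(s)$ for each $s$, the limit blocks $(0,\infty)$. Either conclusion contradicts $E_F^*(x_0,T)<\eta^2$.

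Let $t_*$ be the infimum of the times in $(0,T]$ that are not defensible. Case (a) of Lemma 1 applies at all sufficiently small times, so $t_*>0$. Choose a time $t\le T$ that is not defensible and satisfies $t<2t_*$. Every time in $(0,t/2]$ is defensible, so (a), (b) and (c) all fail at $t$.

The failure of (a) gives $E_N^*(x_0,t)<\eta^2$. By homogeneity, the failure of (c) gives (10) for reversed costates, and the failure of (b) gives
$$
\mu_p[a,2a]\le\delta N_p[0,t]\qquad(0<a\le t/4) \tag{12}
$$
for costates. Take $a=t/4$ in (12), and translate or reflect time. For every real $r$, costate $p$ and reversed costate $y$, we obtain
$$
\mu_p[r,r+\tfrac t4]\le\delta N_p[r-\tfrac t4,r+\tfrac{3t}4],\qquad
\mu_y[r,r+\tfrac t4]\le\delta N_y[r-\tfrac t2,r+\tfrac t2]. \tag{13}
$$
Dividing $[t/2,2t]$ into six intervals of length $t/4$, and $[t,4t]$ into twelve, proves (11) for both families.

Finally, every costate satisfies $\mu_p[2a,3a]\le\delta N_p[0,3t]$ for $a\le t/4$. If $2a\le t/4$, this follows from (12) on $[2a,4a]$. Otherwise it follows from (13) with $r=2a$. Since $\gamma>1$, this proves (10) for costates. ∎

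In view of (6), we want to bound $\mu_p[0,5t]$. Inequality (11) controls the middle of that interval. Near its ends, (10) controls each of infinitely many time scales separately. We sum these scales using the dilation argument familiar from Hardy's inequality [10]. The dimension enters through a trace.

**Lemma 3 (Endpoint Estimate).** *Let $\varepsilon=1/12$, so that $\gamma=11/10$, and let $t$ be as in Lemma 2. Every costate and every reversed costate $y$ satisfies*
$$
\mu_y[0,t]\le400\sqrt n\,\delta\,N_y[0,5t].
$$

*Proof.* The argument uses only controllability, (10) and (11). Replacing $A$ by $-A$ exchanges the two families and preserves these properties. We may therefore restrict attention to reversed costates $y(s)=e^{A^\top s}y(0)$, for which
$$
N_y[a,a+3t]=\big\|W_{3t}^{1/2}e^{A^\top a}y(0)\big\|_2.
$$

Apply (10), with $b=2t-a$, and the first inequality of (11) to the translate $y(\cdot+a)$. This gives
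$$
\mu_y[3a,2t]\le
\begin{cases}
\delta N_y[a,a+3t]+\gamma\mu_y[4a,2t],&0<a\le t/4,\\
6\delta N_y[a,a+3t],&t/4<a\le t/3.
\end{cases}
$$
For $\tau\in(0,t]$, let $a_j(\tau)=(4/3)^j\tau/3$. Then $4a_j=3a_{j+1}$, and the first $a_j$ exceeding $t/4$ is at most $t/3$. Iteration yields
$$
\mu_y[\tau,2t]\le6\delta\sum_{j\ge0:\ a_j(\tau)\le t}\gamma^j\,\big\|W_{3t}^{1/2}e^{A^\top a_j(\tau)}y(0)\big\|_2. \tag{14}
$$

Fix $w\in\mathcal W$ and let $z=\int_0^te^{As}w(s)\,\mathrm ds$. For every reversed costate and $\tau\in(0,t]$,
$$
y(0)^\top e^{A\tau}z=\int_0^ty(s+\tau)^\top w(s)\,\mathrm ds\le\mu_y[\tau,2t]. \tag{15}
$$
For $\sigma,a>0$, define
$$
\kappa(\sigma,a):=\big\|B^\top W_\sigma^{-1}e^{Aa}W_{3t}^{1/2}\big\|_F\,\mathbf 1\{a\le t\}.
$$
Take $y(0)=W_\sigma^{-1}Bc$ in (14) and (15), and maximize over unit vectors $c$. We obtain
$$
\big\|B^\top W_\sigma^{-1}e^{A\tau}z\big\|_2\le6\delta\sum_{j\ge0}\gamma^j\kappa(\sigma,a_j(\tau)). \tag{16}
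$$

Next, apply (1) to each column of $W_{3t}^{1/2}$ and add the results. For $S\ge3t$,
$$
\int_0^t\kappa(S+a,a)^2\,\mathrm da\le\operatorname{tr}\big(W_S^{-1}W_{3t}\big)\le n.
$$
Integrating over $S\in[3t,6t]$ gives $\int_0^\infty\int_{4t}^{6t}\kappa(\sigma,a)^2\,\mathrm d\sigma\,\mathrm da\le3tn$. The substitution $(\sigma,a)=(S+\tau,a_j(\tau))$ has Jacobian $(4/3)^j/3$. Hence
$$
\frac1t\int_{4t}^{5t}\!\!\int_0^t\kappa(S+\tau,a_j(\tau))^2\,\mathrm d\tau\,\mathrm dS\le9n\Big(\frac34\Big)^j. \tag{17}
$$

Now apply (1) to $z$ and average over $S\in[4t,5t]$. The left side is at least $|z|_{5t}^2$. For the first term on the right, (15) with $\tau=t$ and (11) give $|e^{At}z|_{S+t}\le|e^{At}z|_{3t}\le6\delta$. For the integral term, we use (16), (17) and Minkowski's inequality. Thus
$$
|z|_{5t}\le6\delta+18\sqrt n\,\delta\sum_{j\ge0}\Big(\frac{11\sqrt3}{20}\Big)^j\le6\delta+381\sqrt n\,\delta\le400\sqrt n\,\delta.
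$$
Given a reversed costate $y$, choose $w=\overline w\operatorname{sign}(y)$. Then $\mu_y[0,t]=y(0)^\top z\le N_y[0,5t]\,|z|_{5t}$, which proves the lemma. ∎

## IV. Cost of Punctuality

We now compare the two energies. Define the *cost of punctuality* $r_P(n)$ as the smallest constant such that
$$
E_S^*(x_0,\infty)\le r_P(n)\,E_F^*(x_0,\infty)
$$
for every controllable system (2) with $n$ states, every $\overline w>0$ and every $x_0\neq0$. It is the largest factor by which a commitment to the best fixed arrival time can increase the required energy.

**Proposition 1 (Dimension Bound).** *For every controllable system (2), every $x_0\neq0$ and every $T\in(0,\infty]$,*
$$
E_S^*(x_0,5T)\le4\cdot10^8\,n\,E_F^*(x_0,T).
$$
*In particular, $r_P(n)\le4\cdot10^8\,n$.*

*Proof.* Take $\eta>\sqrt{E_F^*(x_0,T)}$ and $\varepsilon=1/12$, so that $\delta=24\eta$. Let $t\le T$ be given by Lemma 2, and let $p$ be a costate with $N_p[0,5t]\le1$.

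Lemma 3, applied to $p$ and to $s\mapsto p(5t-s)$, bounds each of $\mu_p[0,t]$ and $\mu_p[4t,5t]$ by $400\sqrt n\,\delta$. By (11), $\mu_p[t,4t]\le12\delta$. Moreover, $E_N^*(x_0,5t)\le E_N^*(x_0,t)<\eta^2$. Inequality (6) now gives
$$
\sqrt{E_D^*(x_0,5t)}\le\eta+812\sqrt n\cdot24\eta\le2\cdot10^4\sqrt n\,\eta.
$$
Thus $E_S^*(x_0,5T)\le4\cdot10^8\,n\eta^2$, and we let $\eta$ decrease to $\sqrt{E_F^*(x_0,T)}$. ∎

*Remark 1.* Proposition 1 holds with the same constant when $w(t)$ is confined to any nonempty compact convex set $K=-K$. In the proofs, replace $\overline w\|\cdot\|_1$ by the support function of $K$, and $\overline w\operatorname{sign}(p)$ by a measurable maximizer of $p^\top w$ over $K$. This includes disturbances that enter through uncontrolled actuators with symmetric amplitude bounds.

*Remark 2.* It is essential that the whole state be brought to the origin. Suppose that only an output $c^\top x(t_f)$ must vanish, so that the energy is $(c^\top x_w(t_f))^2/(c^\top W_{t_f}c)$. Take $A=\operatorname{diag}(-1,-2)$, $B=I$ and $c=(1,-1)^\top$, and let $K$ be the segment with endpoints $\pm(1,2)^\top$. Then $c^\top x_w$ is the derivative of the bounded function $c^\top A^{-1}x_w$. Hence $\liminf_{t\to\infty}|c^\top x_w(t)|=0$, and the flexible energy without a deadline is zero. If $c^\top x_0\neq0$, the worst-case energy at a fixed $t_f$ is positive and continuous, diverges as $t_f\to0$, and has a positive limit as $t_f\to\infty$. The scheduled energy is therefore positive.

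Under a finite deadline, we can also sum (10) by counting time scales. The result shows that a large saving requires a deadline that is long compared with $1/\|A\|_\infty$, however many states the system has.

**Proposition 2 (Time-Scale Bound).** *Let $T<\infty$ and $J=\lceil\log_{3/2}(2+\|A\|_\infty T)\rceil$. For every controllable system (2) and every $x_0\neq0$,*
$$
E_S^*(x_0,5T)\le1024\,(J+5)^4\,E_F^*(x_0,T).
$$

*Proof.* Take $\eta>\sqrt{E_F^*(x_0,T)}$ and $\varepsilon=1/(J+2)$, so that $\delta=2(J+2)\eta$ and $\gamma=1+1/J$. Let $t$ be given by Lemma 2, and let $y$ belong to either family, with $N_y[0,3t]\le1$.

Put $s_j=(2/3)^jt/2$. By (11), $\mu_y[s_0,2t]\le6\delta$. By (10), $\mu_y[s_{j+1},2t]\le\delta+\gamma\mu_y[s_j,2t]$. Therefore
$$
\mu_y[s_J,2t]\le\gamma^J(J+6)\delta\le e(J+6)\delta.
$$
Since $\|A^\top\|_1s_J=\|A\|_\infty s_J\le1/2$, we have $\|y(s)\|_1\le\sqrt e\,\|y(s+s_J)\|_1$. It follows that $\mu_y[0,s_J]\le\sqrt e\,\mu_y[s_J,2t]$, and so $\mu_y[0,t]\le8(J+6)\delta$.

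Using this estimate in place of Lemma 3 in the proof of Proposition 1 gives
$$
\sqrt{E_D^*(x_0,5t)}\le\eta+\big(16(J+6)+12\big)\delta\le32(J+5)^2\eta.
$$
Letting $\eta$ decrease to $\sqrt{E_F^*(x_0,T)}$ completes the proof. ∎

## V. Oscillator Example

In this section, we show that Proposition 1 has the correct order in $n$. The example is a bank of oscillators with widely separated decay rates, a device also used in [9] to separate peak and RMS gains. A disturbance that knows the arrival time can excite the oscillators in turn, slowest first, so that all are large on arrival. Because their frequencies differ, it cannot keep all of them large at all times.

**Proposition 3 (Sharpness).** *For every $n\ge2$ and $\overline w>0$, there are a controllable single-input system (2) with $A$ Hurwitz and a radius $R>0$ such that*
$$
E_S^*(x_0,\infty)\ge\tfrac45\lfloor n/2\rfloor\,E_F^*(x_0,\infty)>0
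$$
*whenever $\|x_0\|_2\ge R$. In particular, $r_P(n)\ge\frac45\lfloor n/2\rfloor$.*

*Proof.* Let $m=\lfloor n/2\rfloor$, $M>1$, $\alpha_k=M^k$ and $\Omega>0$. Consider the complex states
$$
\dot\zeta_k=(-\alpha_k+\mathrm ik\Omega)\zeta_k+2\sqrt{\alpha_k}\,u+\alpha_kv,\qquad k=1,\dots,m,
$$
where $u$ and $v$ are real and $|v|\le1$. If $n$ is odd, add the real state $\dot\zeta_0=-\zeta_0+\sqrt2\,u$. Taking real and imaginary parts gives a system $\dot\xi=A_0\xi+B_0u+d_1v$ on $\mathbb R^n$ with $A_0$ Hurwitz. In this proof, $W_t$ denotes the Gramian of $(A_0,B_0)$.

The components of $e^{A_0s}B_0$ are $2\sqrt{\alpha_k}e^{-\alpha_ks}\cos k\Omega s$, the corresponding sine terms, and possibly $\sqrt2e^{-s}$. By the Riemann–Lebesgue lemma, $W_\infty\to I$ as $\Omega\to\infty$ with $M$ fixed. The pair is therefore controllable for large $\Omega$. Let $z_v$ denote the response to $v$ with zero input and zero initial state.

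*Peak response.* Let $Q=\sup_{t,v}\|z_v(t)\|_2$ and $f_k(s)=\alpha_ke^{-\alpha_ks}\cos k\Omega s$. Testing against the unit functional $m^{-1/2}\sum_{k=1}^m\operatorname{Re}\zeta_k$ gives
$$
Q\ge m^{-1/2}\int_0^\infty\Big|\sum_{k=1}^mf_k(s)\Big|\,\mathrm ds.
$$
The intervals $I_k=[M^{-k-1/2},M^{-k+1/2})$ are disjoint, and the integral of $|f_k|$ outside $I_k$ is at most $\vartheta:=1-e^{-1/\sqrt M}+e^{-\sqrt M}$. The triangle inequality on each $I_k$ therefore bounds the last integral from below by $\sum_k(\int_0^\infty|f_k|\,\mathrm ds-2\vartheta)$. Since $|\cos|$ has mean $2/\pi$, we have $\int_0^\infty|f_k|\,\mathrm ds\to2/\pi$ as $\Omega\to\infty$. Hence
$$
\liminf_{\Omega\to\infty}Q\ge\sqrt m\,(2/\pi-2\vartheta), \tag{18}
$$
and $\vartheta\to0$ as $M\to\infty$.

*Average response.* The Fourier transform of a real signal has even modulus. Plancherel's theorem, applied to $v$ truncated at time $t$, thus gives $\int_0^t\|z_v\|_2^2\,\mathrm ds\le Gt$, where
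$$
G=\sup_{\omega\in\mathbb R}\frac12\sum_{k=1}^m\left[\frac{\alpha_k^2}{\alpha_k^2+(\omega-k\Omega)^2}+\frac{\alpha_k^2}{\alpha_k^2+(\omega+k\Omega)^2}\right].
$$
The $2m$ peaks have height one and move apart as $\Omega$ grows, so $G\to1/2$. For every admissible $v$, we conclude that
$$
\liminf_{t\to\infty}\|z_v(t)\|_2\le\sqrt G. \tag{19}
$$

*The two energies.* Extend $d_1$ to a basis $d_1,\dots,d_n$, and let $D=\overline w^{-1}[d_1,\theta d_2,\dots,\theta d_n]$ with $\theta>0$. In the coordinates $x=D^{-1}\xi$, the system $\dot\xi=A_0\xi+B_0u+Dw$ has the form (2), with $v=w_1/\overline w$. This change of coordinates leaves all control energies unchanged.

Since $A_0$ is Hurwitz, the effect of the initial state decays. The components $w_2,\dots,w_n$ change $\xi$ by $O(\theta)$, uniformly in $t$ and $w$. By (3) and (19), every $x_0$ satisfies
$$
E_F^*(x_0,\infty)\le\frac{(\sqrt G+O(\theta))^2}{\lambda_{\min}(W_\infty)}. \tag{20}
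$$

Now fix $Q'\in(0,Q)$, and choose $t_1$ and $v$ with $\|z_v(t_1)\|_2\ge Q'$. Delaying $v$ produces the same response at any $t_f\ge t_1$. Whatever the initial state, one of the two signs of this delayed signal gives $\|\xi(t_f)\|_2\ge Q'$ with zero input. Since $W_{t_f}\preceq W_\infty$, we obtain $E_D^*(x_0,t_f)\ge Q'^2/\lambda_{\max}(W_\infty)$.

For $t_f\le t_1$, we have $E_D^*(x_0,t_f)\ge E_N^*(x_0,t_1)$, which exceeds the same bound once $\|x_0\|_2$ is large. For all such $x_0$,
$$
E_S^*(x_0,\infty)\ge\frac{Q'^2}{\lambda_{\max}(W_\infty)}. \tag{21}
$$

Choose $M$ large, then $\Omega$ large, and then $\theta$ small and $Q'$ close to $Q$. By (18), the right side of (21) can be made to exceed any number below $4m/\pi^2$, while the right side of (20) is arbitrarily close to $1/2$. Since $8/\pi^2>4/5$, the stated ratio follows. Finally, $E_F^*(x_0,\infty)>0$ by (21) and Proposition 1. ∎

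## VI. Concluding Remarks

This paper compared the worst-case energies needed to bring a controllable LTI system to the origin when the arrival time is chosen before, or after, a bounded disturbance is revealed. With no deadline, and with the disturbance known to the controller, the cost of punctuality satisfies
$$
\tfrac45\lfloor n/2\rfloor\le r_P(n)\le4\cdot10^8\,n\qquad(n\ge2).
$$
This settles its order of growth. The upper constant was not optimized and is far too large for sizing an actual fuel tank. Three questions remain open: the best constant, whether the factor five in the deadline can be removed, and the best power of the logarithm in Proposition 2.
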